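# The Exact Price of an A Priori Distinction Between Learning Algorithms

Claude

*Autonomous unpublished manuscript*

The no-free-lunch (NFL) theorem of Wolpert (1996) says that all learning algorithms have the same off-training-set error when that error is averaged uniformly over all targets. This paper determines how many targets can be excluded before that conclusion is lost. Let there be $n$ inputs, $r\ge3$ outputs, and $m$ training examples. If less than a fraction $\frac18r^{-(m+1)}$ of the targets is excluded, no matter which, then the rest can be given positive weights under which NFL holds exactly. Moreover, unless two algorithms tie on every target, each loses to the other on at least that fraction of the targets. Both statements are optimal to within a factor of 8, where earlier inequalities leave a factor exponential in $m$. For $r\ge10^6$ both problems are solved exactly. The critical number of targets is $(r-1)r^{n-m-2}$, for every $m$ and every $n\ge m+2$, and all extremal sets are identified. For such $r$ it is also shown that a sufficiently weak assumption can make one algorithm dominate another only by nearly forbidding some labeling of $m+1$ inputs. The lower bounds have counterparts for targets that are not single-valued.

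> "He weighs the opposite experiments: He considers which side is supported by the greater number of experiments." David Hume, in *An Enquiry Concerning Human Understanding*, Section X, part 1.

## 1 Introduction

It is now commonplace that a learning algorithm cannot be justified without assumptions about the target. The formal basis for this view is the NFL theorem (Wolpert 1996, Theorems 2 and 5; see also Schaffer 1994). For losses like zero-one loss, the distribution of off-training-set (OTS) error, averaged uniformly over targets, is the same for all algorithms.

A common reply is that nobody regards every target as possible. The theorem says nothing once even one target has been ruled out. How much must be ruled out, then, before one algorithm can be preferred to another?

A second question concerns the usual paraphrase of the theorem, that an algorithm loses on "as many" targets as it wins. As Wolpert points out, this refers to a weighted count, in which a few large losses can offset many small wins. How few can the losses be?

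Write $k=m+1$. This paper shows that for $r\ge3$ outputs, both questions are answered by a fraction of order $r^{-k}$ of the targets. For large $r$ the fraction is exactly $(1-1/r)r^{-k}$, and how large $r$ must be does not depend on $m$ or $n$.

Section 2 explains why these counts are of interest, and Section 3 fixes the formalism. Section 4 presents the strengthened NFL theorems, which reduce to Wolpert's when nothing is excluded. Section 5 relates them to shattering. The proofs are in the appendices.

Some limits should be stated at the outset. The exact constant is not determined for $3\le r<10^6$. No new inequality is offered for $r=2$. Optimality is proven for single-valued targets, and is not claimed for the uniform density over stochastic targets.

There are two lines of earlier work. The first concerns nonuniform priors. For search, Schumacher *et al.* (2001) and Igel and Toussaint (2004) characterized the sets and priors for which NFL holds. For supervised learning, Lattimore and Hutter (2011) obtained a free lunch from a universal prior, and Sterkenburg and Grünwald (2021) examined the role of the uniform one.

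The second line is closer mathematically. Austrin and Håstad (2011) showed that every subset of a product space with an exponentially small (in $k$) complement supports a $k$-wise independent distribution. Such results rest on a duality with low-degree polynomials (see also Benjamini *et al.* 2012), which is used here too. For $r\ge3$, the best published estimate known to me comes from optimal hypercontractivity (Wolff 2007; O'Donnell 2014, Chapter 10). It says that a nonconstant function of degree $k$ exceeds its mean with probability at least

$$\tfrac14\,b_r^{-k},\qquad b_r=(r-1)^{r/(r-2)}. \tag{1.1}$$

Here $b_3=8$, $b_4=9$, and $b_r>r$ always.

The present paper goes beyond (1.1) in three ways: (1) it obtains the correct base $r$, losing only an absolute constant; (2) for large $r$ it describes all nearly extremal sets; and (3) for large $r$ it obtains the exact minimum and the cases of equality. Complex analysis was applied to low-degree functions on the binary cube by Eskenazis and Ivanisvili (2020), who work with the noise operator. Here that operator is replaced by matrices adapted, one input at a time, to the excluded set. Passing from approximate structure to an exact result follows the stability method of Simonovits (1968).

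## 2 Counting Targets

There are several reasons to count targets as well as average over them.

1. An assumption of the form "the target lies in the class $\Phi$" specifies no prior. The number of targets it excludes is the plainest measure of its strength.
2. If *some* prior with support $\Phi$ obeys NFL, then membership in $\Phi$ cannot by itself justify any algorithm over any other. It is therefore not enough to examine the uniform prior on $\Phi$.
3. Algorithms are often compared by tallying the problems on which each wins. Equality of averages guarantees only one loss among $r^n$ targets. The theorems below guarantee a fraction that does not depend on $n$.

## 3 The Formalism

The setting is that of Wolpert (1996), with finite spaces.

### 3.1 Targets, Algorithms, and Costs.

1. The input space is $\mathbf X=\{1,\dots,n\}$ and the output space is $\mathbf Y=\{0,\dots,r-1\}$. A training set $d$ is a list of $m<n$ input–output pairs, with inputs $d_{\mathbf X}$ and outputs $d_{\mathbf Y}$. Throughout, $k=m+1$.
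2. A target $f$ assigns a distribution $f(x,\cdot)$ over $\mathbf Y$ to each input. Except in Section 4.3, targets are indexed by functions $\phi\in\mathbf Y^n$, through $f(x,y)=N(y\mid x,\phi_x)$. The fixed noise process $N$ is *homogeneous*: $\sum_aN(y\mid x,a)=1$ for all $x,y$.
3. The likelihood $P(d\mid\phi)$ is *vertical*: it depends on the target only at the inputs in $d_{\mathbf X}$. This covers both IID sampling and membership queries.
4. The test input $q$ is drawn from a distribution $P(q\mid d)$ that vanishes on $d_{\mathbf X}$. An algorithm enters only through the distribution $P(y_H\mid q,d)$ of its guess.
5. The loss $L$ is *homogeneous*: the number $\Lambda(c)$ of outputs $y_F$ with $L(y_H,y_F)=c$ does not depend on $y_H$.
6. The cost $C$ and the training set have joint distribution

$$P(c,d\mid\phi)=P(d\mid\phi)\sum_{q\notin d_{\mathbf X}}P(q\mid d)\sum_{y_H,y_F}\mathbf 1[L(y_H,y_F)=c]\,P(y_H\mid q,d)\,N(y_F\mid q,\phi_q). \tag{3.1}$$

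Write $\mathrm{Err}_A(\phi)=E(C\mid\phi,m)$ for the expected cost of algorithm $A$. Two algorithms being compared share the loss. They may have different likelihoods, as active learners do.

7. An *NFL prior* is one for which $P(c\mid d)=\Lambda(c)/r$ whenever $P(d)>0$, for every algorithm and all choices in points (2) through (5). In particular, the average of $P(c\mid\phi,m)$ under such a prior is $\Lambda(c)/r$.
8. The *standard scenario* has zero-one loss and no noise. Training inputs are IID from an everywhere positive distribution $\pi$, and $q$ is drawn from $\pi$ conditioned on $q\notin d_{\mathbf X}$. Random guessing then has error $1-1/r$ on every target.

### 3.2 Degree and Cylinders.

9. $\mathcal P_k$ is the space of sums of real functions on $\mathbf Y^n$, each depending on at most $k$ coordinates. These summands are called *terms*. "Mean" refers to the uniform distribution.
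10. A *cylinder* is the set of all $\phi$ that take prescribed values at $k$ given inputs. A prior is *$k$-wise uniform* if it gives every cylinder probability $r^{-k}$. Equivalently, it gives expectation zero to every mean-zero member of $\mathcal P_k$.
11. Sets are measured in units of one cylinder:

$$\nu(\Xi)=r^{k-n}|\Xi|,\qquad \int_\Xi p=r^{k-n}\sum_{\phi\in\Xi}p(\phi),\qquad \|p\|=\int|p|.$$

The positive and negative parts of $p$ are written $p_+$ and $p_-$.

## 4 The Strengthened No-Free-Lunch Theorems

Define

$$\delta=a_r\,r^{-(m+1)},\qquad a_r=\begin{cases}1/8,&r=3,\\ 1/4,&4\le r<10^6,\\ 1-1/r,&r\ge10^6.\end{cases} \tag{4.1}$$

Unless stated otherwise, $r\ge3$.

### 4.1 Counting Functions $\phi$.

Two elementary lemmas identify the possible differences between algorithms (see Appendix A).

**Lemma 1.** *For every algorithm, $\mathrm{Err}_A\in\mathcal P_k$. Every $k$-wise uniform prior is an NFL prior.*

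**Lemma 2.** *In the standard scenario, for every mean-zero $p\in\mathcal P_k$ there are an algorithm $A$ and an $\varepsilon>0$ with $\mathrm{Err}_A=1-1/r+\varepsilon p$. Consequently every NFL prior is $k$-wise uniform.*

The next lemma says that a member of $\mathcal P_k$ cannot be concentrated on much less than one cylinder's worth of targets. It is proven in Appendix B.

**Lemma 3.** *Let $t=3$ if $r=3$, and $t=2$ if $r\ge4$. For every $p\in\mathcal P_k$ and every $\Xi\subseteq\mathbf Y^n$,*

$$\int_\Xi|p|\le\nu(\Xi)^{1/t}\,\|p\|.$$

By Lemma (1), $p=\mathrm{Err}_A-\mathrm{Err}_B$ lies in $\mathcal P_k$ and has mean zero. So half of $\|p\|$ is carried by $\{p>0\}$. If $p\ne0$, Lemma (3) gives $\nu\{p>0\}\ge2^{-t}$. This proves the following theorem for $r<10^6$. The remaining case is proven in Appendices C and D.

**Theorem 1.** *For any two algorithms $A$ and $B$, either $\mathrm{Err}_A(\phi)=\mathrm{Err}_B(\phi)$ for all $\phi$, or $\mathrm{Err}_A(\phi)>\mathrm{Err}_B(\phi)$ for at least $\delta r^n$ targets $\phi$.*

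*For $r\ge10^6$ this number is $(r-1)r^{n-m-2}$. If it is attained, then the targets on which $A$ loses form a set*

$$\{\phi:\ \phi_{x_1}=y_1,\ \dots,\ \phi_{x_{m+1}}=y_{m+1},\ \ \phi_{x_{m+2}}\ne y_{m+2}\} \tag{4.2}$$

*for some distinct inputs $x_i$ and some outputs $y_i$.*

### 4.2 Averaging over the Functions That Remain.

Duality turns Theorem (1) into an NFL theorem for restricted classes (see Appendix A).

**Theorem 2.** *Let $\Xi$ be any set of fewer than $\delta r^n$ targets. There is an NFL prior whose support is exactly the complement of $\Xi$.*

*If $\gamma=\nu(\Xi)^{1/t}<1/2$, this prior can be chosen to give every remaining target a probability within a factor $1\pm\gamma/(1-\gamma)$ of $r^{-n}$.*

For empty $\Xi$ the prior is uniform, and we recover Theorems 5 and 6 of Wolpert (1996). In general the prior depends only on $\Xi$ and $m$. The same prior serves for all algorithms, likelihoods, losses, and noise processes.

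The threshold cannot be raised by more than a constant factor, and for $r\ge10^6$ it cannot be raised at all.

**Theorem 3.** *Consider the standard scenario.*

*(a) For each cylinder, some algorithm strictly beats random guessing on every target outside that cylinder. No NFL prior vanishes on a cylinder.*

*(b) If $n\ge m+2$, then for each set (4.2), some algorithm loses to random guessing on exactly that set. No NFL prior has the complement of that set as its support.*

### 4.3 Averaging over Target Distributions $f$.

For a stochastic target $f$ and $\phi\in\mathbf Y^n$, let $f^\phi(x,y)=f(x,y-\phi_x)$, with subtraction modulo $r$. Call a prior $U$ over stochastic targets *shift-invariant* if every map $f\mapsto f^\phi$ preserves it. The uniform density in Theorem 2 of Wolpert (1996) is shift-invariant. So is the uniform prior over noise-free functions. Errors and NFL priors are defined as before, with $f(q,y_F)$ in place of $N(y_F\mid q,\phi_q)$ and with measurable likelihoods.

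**Theorem 4.** *Let $U$ be shift-invariant.*

*(a) For every measurable $\Xi$ with $U(\Xi)<\delta$ there is an NFL prior $U_\Xi$ that vanishes on $\Xi$ and has a bounded density with respect to $U$. For empty $\Xi$ it is $U$ itself.*

*(b) For any two algorithms, $U(\mathrm{Err}_A>\mathrm{Err}_B)\ge\delta\,U(\mathrm{Err}_A\ne\mathrm{Err}_B)$.*

Part (a) contains Wolpert's Theorems 2 and 3. For an IID likelihood, $\mathrm{Err}_A-\mathrm{Err}_B$ is a polynomial in $f$, so it vanishes either identically or on a set of volume zero. For the uniform density, part (b) then says that either the algorithms tie everywhere or each wins on at least a fraction $\delta$ of the volume.

### 4.4 Examples.

Example 1: Let $A$ be cross-validation and $B$ be anti-cross-validation, over any collection of base algorithms. If $A$ is strictly better on even one target, then $B$ is strictly better on at least a fraction $\delta$ of them, however large the input space is.

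Example 2: Take ten classes and $m=100$. The critical fraction lies between $\frac14 10^{-101}$ and $10^{-101}$. The lower bound obtained from (1.1) is smaller by a factor of more than $10^{19}$.

Example 3: Suppose outputs are 32-bit words, as for a discretized real number. Then $r>10^6$, and the critical number of targets is known exactly for every $m\le n-2$.

### 4.5 General Implications.

Theorems (1) and (3) say how far "as many" can be taken literally. An algorithm can strictly beat random guessing on all but a fraction $r^{-(m+1)}$ of the targets, though possibly by a very small margin. No algorithm can strictly beat another on more than a fraction $1-a_rr^{-(m+1)}$.

Wolpert (1996, Section 4.5) asks whether a distribution over priors must be invariant under relabeling of targets for the averaged $P(c\mid m)$ to equal $\Lambda(c)/r$. Since $P(c\mid m)$ is linear in the prior, Lemmas (1) and (2) give the exact condition: the mean prior must be $k$-wise uniform. Invariance is not needed. For $n\ge m+2$, a point mass at the uniform prior on $\{\phi:\sum_x\phi_x\equiv0\bmod r\}$ is a counterexample.

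For $r=2$, a nonconstant member of $\mathcal P_k$ exceeds its mean with probability at least $\frac14e^{-2k}$ (O'Donnell 2014, Theorem 9.24). With that value of $\delta$, the same reductions give the first assertions of Theorems (1) and (2), and all of Theorem (4). The binary case differs in kind, since cylinders are not extremal for the associated moment inequality (Ivanisvili and Xie 2026).

## 5 The Strengthened Theorems and Computational Learning Theory

Computational learning theory usually assumes that the target lies in a class $\Phi$. Say that $A$ *dominates* $B$ on $\Phi$ if $\mathrm{Err}_A\le\mathrm{Err}_B$ throughout $\Phi$, with strict inequality somewhere in $\Phi$. Averaging under the prior of Theorem (2) gives the following.

**Corollary 1.** *If $\Phi$ omits fewer than $\delta r^n$ targets, then no algorithm dominates another on $\Phi$. For zero-one loss, the minimax expected OTS error over $\Phi$ is exactly $1-1/r$, even with membership queries.*

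Suppose instead that $\Phi$ fails to shatter some $m+1$ inputs, in the sense that one of their $r^{m+1}$ labelings never occurs. Then $\Phi$ misses a cylinder, and Theorem (3) supplies a free lunch. The next theorem, proven in Appendix C, gives an approximate converse.

**Theorem 5.** *Let $r\ge10^6$. Suppose that $\mathrm{Err}_A>\mathrm{Err}_B$ on exactly $\theta r^{n-m-1}$ targets, where $0<\theta\le r^{1/3}/100$. Then there is a cylinder on all but at most a fraction $12\theta/(r-1)$ of which $\mathrm{Err}_A>\mathrm{Err}_B$.*

If $A$ dominates $B$ on $\Phi$, then the set on which $A$ loses is nonempty and lies outside $\Phi$. Hence:

**Corollary 2.** *Let $r\ge10^6$, and let $\Phi$ omit at most $\theta r^{n-m-1}$ targets, where $\theta\le r^{1/3}/100$. If some algorithm dominates another on $\Phi$, then some labeling of some $m+1$ inputs has at most a fraction $12\theta/(r-1)$ of its extensions in $\Phi$.*

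So for classes this large, a near failure of shattering is the only possible source of an a priori ranking of algorithms by dominance.

## Appendix A. Miscellaneous Proofs

**Proof of Lemma (1).** For fixed $d$ and $q$, the summand in (3.1) depends on $\phi$ only at the at most $k$ inputs in $d_{\mathbf X}\cup\{q\}$. This proves the first claim.

Under a $k$-wise uniform prior, $\phi_q$ is uniform and independent of the values on $d_{\mathbf X}$. So the average of $P(d\mid\phi)N(y_F\mid q,\phi_q)$ is $P(d)/r$. Summing over $y_F$, then $y_H$, then $q$ gives $P(c,d)=P(d)\Lambda(c)/r$. QED.

**Proof of Lemma (2).** Center each term of $p$, and write it as the sum of its martingale differences as its coordinates are revealed in order. Each difference depends on at most $k$ coordinates and sums to zero over the last of them. Adding unused coordinates where necessary, we get

$$p(\phi)=\sum_{\mathbf x}p_{\mathbf x}(\phi_{x_1},\dots,\phi_{x_m},\phi_q).$$

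Here $\mathbf x=(x_1,\dots,x_m,q)$ runs over lists of distinct inputs, and each $p_{\mathbf x}$ sums to zero over its last argument.

Let $\pi_{\mathbf x}>0$ be the probability that the training and test inputs form the list $\mathbf x$. On that event, let $A$ guess $y$ with probability

$$1/r-\varepsilon\,p_{\mathbf x}(d_{\mathbf Y},y)/\pi_{\mathbf x}.$$

If a training input is repeated, let $A$ guess uniformly. For small $\varepsilon>0$ these are probability distributions, and the probability of a correct guess is $1/r-\varepsilon p(\phi)$.

An NFL prior gives $\mathrm{Err}_A$ expectation $1-1/r$, so it gives every such $p$ expectation zero. QED.

**Proof of Theorem (2).** Let $\Phi$ be the complement of $\Xi$, and let $V\subseteq\mathbb R^\Phi$ consist of the restrictions of the mean-zero members of $\mathcal P_k$. The lemma of Stiemke (1915) says that either $V$ contains a nonzero vector with no positive entry, or some strictly positive vector is orthogonal to $V$.

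In the first case there is a nonzero mean-zero $p\in\mathcal P_k$ with $\{p>0\}\subseteq\Xi$. This contradicts Lemma (2) and Theorem (1). In the second case the vector, once normalized, is a $k$-wise uniform prior with support $\Phi$, and Lemma (1) applies.

Now suppose $\gamma<1/2$. Lemma (3) gives $\int_\Xi|p|\le\frac\gamma{1-\gamma}\int_\Phi|p|$ for all $p\in\mathcal P_k$. So $p|_\Phi\mapsto\int_\Xi p$ is a well-defined functional of norm at most $\gamma/(1-\gamma)<1$ on a subspace of $L^1(\Phi)$. By the Hahn–Banach theorem it equals $\int_\Phi up$ for some $u$ with $|u|\le\gamma/(1-\gamma)$. Thus $\int_\Phi(1+u)p=\int p$ for all $p\in\mathcal P_k$, and $r^{-n}(1+u)$ is the required prior on $\Phi$. QED.

**Proof of Theorem (3).** For (a), apply Lemma (2) to $p=\mathbf 1_Z-r^{-k}$, where $Z$ is the cylinder. For (b), apply it to

$$p(\phi)=\prod_{i=1}^m\mathbf 1[\phi_{x_i}=y_i]\cdot\big(\mathbf 1[\phi_{x_{m+1}}=y_{m+1}]-\mathbf 1[\phi_{x_{m+2}}=y_{m+2}]\big).$$

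This function is positive exactly on (4.2). In both cases a prior of the kind described would give $p$ a negative expectation. QED.

**Proof of Theorem (4).** For fixed $f$, the family $\{f^\phi\}$ fits Section 3. Indeed $N(y\mid x,a)=f(x,y-a)$ is homogeneous, and $\phi\mapsto P(d\mid f^\phi)$ is vertical. If $f$ has distribution $U$ and $\phi$ is uniform and independent of $f$, then $f^\phi$ has distribution $U$.

For (a), put $\Xi_f=\{\phi:f^\phi\in\Xi\}$. The expectation of $|\Xi_f|/r^n$ is $U(\Xi)<\delta$, so $G=\{f:|\Xi_f|<\delta r^n\}$ has positive measure. Fix a prior from Theorem (2) for each of the finitely many subsets of $\mathbf Y^n$ of size below $\delta r^n$, taking the uniform prior for the empty set. Draw $f$ from $U$ conditioned on $G$, draw $\phi$ from the prior for $\Xi_f$, and let $U_\Xi$ be the distribution of $f^\phi$. It vanishes on $\Xi$ and has density at most $r^n/U(G)$. The identity $P(c,d)=P(d)\Lambda(c)/r$ holds given $f$, and therefore holds after averaging over $f$.

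For (b), if the algorithms do not tie at $f$, then by Theorem (1) $A$ loses at $f^\phi$ for at least a fraction $\delta$ of the $\phi$. Now average over $f$. QED.

## Appendix B. Proof of Lemma (3)

Call a square matrix $Q(z)$ of functions analytic in $|z|<1$ *admissible* if

$$\sum_a|Q_{ab}(z)|\le1\quad\text{for all }b,z,\qquad\qquad\sum_bQ_{ab}(0)=0\quad\text{for all }a.$$

Write $\phi_{<i}=(\phi_1,\dots,\phi_{i-1})$.

**Lemma 4.** *Let an admissible $r\times r$ matrix $Q^{\phi_{<i}}$ be given for every $i$ and every prefix $\phi_{<i}$. For $p\in\mathcal P_k$ put*

$$F_\phi(z)=\sum_{\psi\in\mathbf Y^n}p(\psi)\prod_{i=1}^nQ^{\phi_{<i}}_{\phi_i\psi_i}(z).$$

*Then $\sum_\phi|F_\phi(z)|\le|z|^{n-k}\sum_\psi|p(\psi)|$ for $|z|<1$.*

**Proof.** Fix $\psi$, and sum the absolute value of the product over $\phi_n$, then over $\phi_{n-1}$, and so on. By the column condition the result is at most 1. Hence $\sum_\phi|F_\phi(z)|\le\sum_\psi|p(\psi)|$.

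Now fix $\phi$ and one term of $p$. Each coordinate on which the term does not depend contributes a row sum as a factor. There are at least $n-k$ such factors, and each vanishes at 0. So $F_\phi$ vanishes to order at least $n-k$ at 0.

Apply the Schwarz lemma to $\sum_\phi e_\phi F_\phi$ for arbitrary complex constants $e_\phi$ of modulus 1, and maximize over those constants. QED.

**Lemma 5.** *Let $J$ be a nonempty finite set and $v\in[0,R]^J$. Suppose that either (i) $R\ge2$ and $\sum_bv_b^2\le|J|$, or (ii) $|J|=3$, $R=3^{1/3}$, and $\sum_bv_b^3=3$. Then there is an admissible $J\times J$ matrix with $Q(1/R)=\mathrm{diag}(v_b/R)$.*

**Proof.** We first show that

$$\sum_b\frac{v_b-1}{R^2-v_b}\le0. \tag{B.1}$$

In case (i) we have $v_b\le R\le R^2-2$. So (B.1) follows by summing

$$\frac{v_b^2-1}{2(R^2-1)}-\frac{v_b-1}{R^2-v_b}=\frac{(v_b-1)^2(R^2-2-v_b)}{2(R^2-1)(R^2-v_b)}\ge0.$$

In case (ii), (B.1) says that $\sum_b(R^2-v_b)^{-1}$ is largest at $v=(1,1,1)$. The derivative of $(R^2-v_b)^{-1}$ with respect to $v_b^3$ is $\frac13[v_b(R^2-v_b)]^{-2}$. This is infinite at 0 and finite on $(0,R]$. So at a maximum all $v_b$ are positive, and $v_b(R^2-v_b)$ is the same for all $b$. If the $v_b$ were not all equal, they would be $\alpha,\beta,\beta$ in some order, with $\alpha+\beta=R^2$. Hölder's inequality would then give

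$$9=(\alpha+\beta)^3\le(\alpha^3+2\beta^3)(1+2^{-1/2})^2=3(1+2^{-1/2})^2<8.75.$$

This contradiction establishes (B.1).

Next put

$$s_0=\frac{R-1}{R+1},\qquad s=s_0\frac{1+z}{1-z},\qquad \beta_b=\frac{R-v_b}{R+v_b}\in[0,1],$$

$$G_b(z)=\frac{(1-\beta_b^2)s^2}{(s+\beta_b)^2},\qquad H_b(z)=\frac{\beta_b^2(1-s^2)}{(s+\beta_b)^2}.$$

For $|z|<1$ we have $\operatorname{Re}s>0$. So these functions are analytic, and

$$|G_b|+|H_b|\le\frac{|s|^2+\beta_b^2}{|s+\beta_b|^2}\le1.$$

At $z=1/R$ we have $s=1$, so $G_b=v_b/R$ and $H_b=0$. At $z=0$ both functions are nonnegative, and

$$G_b(0)-H_b(0)=\frac{s_0-\beta_b}{s_0+\beta_b}=\frac{R(v_b-1)}{R^2-v_b}.$$

By (B.1), $\sum_bG_b(0)\le\sum_bH_b(0)$. The right side is positive, since $H_b(0)=0$ forces $G_b(0)=1$. Set $\mu_a=G_a(0)/\sum_bH_b(0)$, so that $\mu_a\ge0$ and $\sum_a\mu_a\le1$. Then

$$Q_{ab}=\mathbf 1[a=b]\,G_b-\mu_aH_b$$

has all the required properties. QED.

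**Proof of Lemma (3).** Let $\theta=\nu(\Xi)$, which we may take to be positive. Draw a target uniformly from $\Xi$. Let $w(a\mid\phi_{<i})$ be $r$ times the conditional probability that its $i$th value is $a$, given the prefix $\phi_{<i}$. For prefixes of probability zero, put $w=1$. Then $0\le w\le r$, $\sum_aw(a\mid\phi_{<i})=r$, and

$$\prod_iw(\phi_i\mid\phi_{<i})=r^n/|\Xi|=r^k/\theta\qquad(\phi\in\Xi). \tag{B.2}$$

At each prefix apply Lemma (5) with $J=\mathbf Y$, $R=r^{1/t}$, and $v=w^{1/t}$. For $\phi\in\Xi$ this gives $F_\phi(1/R)=R^{k-n}\theta^{-1/t}p(\phi)$. Lemma (4) at $z=1/R$ now gives the claim. QED.

## Appendix C. Proof of Theorem (5)

Lemma (3) uses only the size of $\Xi$. To locate a cylinder, we treat separately the steps at which $w$ is large.

**Lemma 6.** *Let $r\ge10^6$, and let $p\in\mathcal P_k$ have mean zero. Let $M\ge0$ be the maximum of $\int_Zp$ over cylinders $Z$. If $\nu(\Xi)=\theta>0$, then*

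$$\int_\Xi p\le\theta\Big(M+\frac{2\|p\|}r\Big)+4r^{-1/6}\sqrt\theta\,\|p\|.$$

**Proof.** Put

$$\rho=r^{2/3},\qquad T=2\rho+3,\qquad R=2\sqrt T,\qquad K=\rho/R,\qquad\lambda=R/\sqrt r.$$

Then $\lambda\le2.83\,r^{-1/6}<1$ and $K\lambda=r^{1/6}\ge10$. Define $w$ from $\Xi$ as in Appendix B.

*Step 1: the matrices.* At a given prefix, call an output $a$ *heavy* if $w(a)>T$, and *light* otherwise. Let there be $h$ heavy outputs, and let $J$ be the set of light ones. Since $hT\le r$, we have $|J|\ge(T-1)h$ and $|J|\ge r/2$. So

$$\sigma=(\rho+1)h/|J|\le1/2,$$

and

$$\sum_{b\in J}w(b)\le r-hT=(1-2\sigma)|J|\le(1-\sigma)^2|J|.$$

The numbers $v_b=\sqrt{w(b)}/(1-\sigma)$, for $b\in J$, are at most $R$ and satisfy case (i) of Lemma (5). Let $\widetilde Q$ be the resulting $J\times J$ matrix.

Fix a complex $\zeta$ with $|\zeta|\le K$, and define

$$Q_{ab}(z)=\begin{cases}(1-\sigma)\widetilde Q_{ab}(z),&a,b\text{ light},\\ 0,&a\text{ light},\ b\text{ heavy},\\ \mathbf 1[a=b]-(1-R\zeta z)\,\mathbf 1[b\in J]/|J|,&a\text{ heavy}.\end{cases}$$

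A heavy column has absolute sum 1. A light column has absolute sum at most $1-\sigma+h(1+\rho)/|J|=1$. All row sums vanish at $z=0$. So $Q$ is admissible.

*Step 2: a bound on a family of polynomials.* For $\phi\in\Xi$, let $V=V(\phi)$ be the set of $i$ for which $\phi_i$ is heavy at the prefix $\phi_{<i}$. Let $J_i$ be the light set at that prefix, and put $j(\phi)=|V|-k$. Define

$$p_\phi(\zeta)=\sum_{\psi:\ \psi=\phi\text{ off }V}p(\psi)\prod_{i\in V}\Big(\mathbf 1[\psi_i=\phi_i]-(1-\zeta)\frac{\mathbf 1[\psi_i\in J_i]}{|J_i|}\Big)=\sum_{l\ge0}p_{\phi,l}\,\zeta^l.$$

Note that $p_\phi(1)=p(\phi)$. With the matrices of Step 1,

$$F_\phi(1/R)=R^{|V|-n}\,p_\phi(\zeta)\prod_{i\notin V}\sqrt{w(\phi_i\mid\phi_{<i})}.$$

By (B.2) and $w\le r$, the last product is at least $r^{-j(\phi)/2}\theta^{-1/2}$. So Lemma (4) gives

$$\int_\Xi\lambda^{j(\phi)}|p_\phi(\zeta)|\le\sqrt\theta\,\|p\|\qquad(|\zeta|\le K).$$

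Cauchy's formula on $|\zeta|=K$ then gives

$$\int_\Xi\lambda^{j(\phi)}|p_{\phi,l}|\le K^{-l}\sqrt\theta\,\|p\|. \tag{C.1}$$

*Step 3: the coefficients with $l\ge1$.* Each term of $p$ is independent of at least $j(\phi)$ coordinates in $V$, and summing over each of these produces a factor $\zeta$. Hence $p_{\phi,l}=0$ unless $j(\phi)\le l$, in which case $\lambda^{j(\phi)}\ge\lambda^l$. By (C.1),

$$\sum_{l\ge1}\int_\Xi|p_{\phi,l}|\le\sum_{l\ge1}(K\lambda)^{-l}\sqrt\theta\,\|p\|\le\tfrac{10}9r^{-1/6}\sqrt\theta\,\|p\|.$$

*Step 4: the constant coefficient.* If $j(\phi)>0$, then $p_{\phi,0}=0$. By (C.1), the integral of $|p_{\phi,0}|$ over the $\phi\in\Xi$ with $j(\phi)<0$ is at most $\lambda\sqrt\theta\|p\|$.

Suppose $j(\phi)=0$. At $\zeta=0$, the sum defining $p_\phi$ annihilates every term of $p$ except those that depend on exactly the coordinates in $V$. So, with $V$ and the $J_i$ held fixed, the sum is unchanged if we average the values of $\psi$ off $V$ uniformly. It follows that $p_{\phi,0}=\int\omega p$, where $\omega(\psi)$ is the product over $i\in V$ above, taken at $\zeta=0$. We have $\omega=1$ on the cylinder $\{\psi:\psi=\phi\text{ on }V\}$, and $|\omega|\le2/r$ elsewhere. Hence $p_{\phi,0}\le M+2\|p\|/r$.

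Now add the contributions to $p(\phi)=\sum_lp_{\phi,l}$, and use $2.83+10/9<4$. QED.

**Proof of Theorem (5).** Let $p$ be $\mathrm{Err}_A-\mathrm{Err}_B$, scaled so that $\|p\|=2$. Let $\Xi=\{p>0\}$, so that $\nu(\Xi)=\theta$ and $\int_\Xi p=1$. Since $\sqrt\theta\le r^{1/6}/10$, Lemma (6) gives $1\le\theta(M+4/r)+4/5$. So some cylinder $Z$ has

$$\int_Zp\ge\frac1{5\theta}-\frac4r.$$

Relabel the outputs at each input so that $Z$ prescribes the value 0 on a set $S$ of $k$ inputs. Write $\phi=(u,y)$, where $u\in\mathbf Y^S$ and $y$ holds the other coordinates. Let $|u|$ be the number of nonzero entries of $u$. From here on, $E$ and $\Pr$ refer to uniform $y$, so that $\int p=E\sum_up(u,y)$.

Put $\tau=-1/(r-1)$. The vector $(1,\tau,\dots,\tau)\in\mathbb R^r$ sums to zero. Therefore

$$\kappa=\sum_u\tau^{|u|}p(u,y) \tag{C.2}$$

does not depend on $y$, since the only terms of $p$ that survive depend on exactly the coordinates in $S$. By (C.2), $E|p(0,y)-\kappa|\le2/(r-1)$. Consequently

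$$\kappa\ge\frac1{5\theta}-\frac4r-\frac2{r-1}\ge\frac1{6\theta}. \tag{C.3}$$

Let $W=\{y:p(0,y)\le0\}$ and $\beta=\Pr(W)$. On $W$ we have $|p(0,y)-\kappa|\ge\kappa$, so

$$\beta\le\frac2{(r-1)\kappa}\le\frac{12\theta}{r-1}. \tag{C.4}$$

QED.

## Appendix D. Proof of Theorem (1) for $r\ge10^6$

Let $p=\mathrm{Err}_A-\mathrm{Err}_B$ be nonzero, scaled so that $\|p\|=2$. Suppose that $\Xi=\{p>0\}$ has $\theta=\nu(\Xi)\le1-1/r$. We must show that $\theta=1-1/r$ and that $\Xi$ has the form (4.2).

Since $0<\theta\le1\le r^{1/3}/100$, the proof of Theorem (5) applies, and we keep its notation. Put

$$\eta=\nu(\Xi\setminus Z),\qquad\Pi=\int_{\Xi\setminus Z}p.$$

Then $\theta=1-\beta+\eta$. Together with (C.3) and (C.4), this gives

$$r\beta-1\ge r\eta,\qquad\eta\le\frac{12}{r-1},\qquad\kappa\ge\frac16. \tag{D.1}$$

We will bound $\Pi$ both below and above by multiples of $\eta$. The two bounds will force $\eta=0$.

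*Step 1: a lower bound on $\Pi$.* By (C.2), the sum $\sum_up(u,y)$ equals each of

$$\kappa+\sum_{u\ne0}(1-\tau^{|u|})\,p(u,y)$$

and

$$-(r-1)\kappa+r\,p(0,y)+\sum_{u\ne0}(1-\tau^{|u|-1})\,p(u,y).$$

Use the first expression for $y\notin W$ and the second for $y\in W$. For $u\neq0$, let $\omega(u,y)$ be the coefficient of $p(u,y)$ in the expression used. It is zero when $y\in W$ and $|u|=1$, and otherwise lies in $[0.99,1.01]$. Averaging over $y$ and using $\int p=0$ gives

$$\kappa(r\beta-1)+r\,E\big[|p(0,y)|\mathbf 1_W\big]+\int_{Z^c}\omega p_-=\int_{Z^c}\omega p_+\le1.01\,\Pi. \tag{D.2}$$

All three terms on the left are nonnegative. With (D.1), we conclude that

$$r\eta/6\le1.01\,\Pi,\qquad\int_{|u|\ge2}|p|\le3\Pi. \tag{D.3}$$

*Step 2: an approximation to $p$.* For $i\in S$ and $b\in\mathbf Y$, put

$$g_i(b,y)=\sum_{u:\,u_i=b}\tau^{|u_{S\setminus\{i\}}|}\,p(u,y).$$

A term of $p$ survives this sum only if it depends on all of $S\setminus\{i\}$, and then it depends on at most one other coordinate. Hence

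$$g_i(b,y)=\alpha_i(b)+\sum_{j\notin S}\xi_{ij}(y_j),\qquad E\,\xi_{ij}=0. \tag{D.4}$$

It follows that

$$\tilde p(u,y)=\sum_{i\in S}\mathbf 1[u_{S\setminus\{i\}}=0]\,g_i(u_i,y)-(k-1)\kappa\,\mathbf 1[u=0]$$

belongs to $\mathcal P_k$. From the definitions and (C.2),

$$(p-\tilde p)(u,y)=\begin{cases}p(u,y),&|u|\ge2,\\[3pt] -\sum_{|u'|\ge2,\ u'_i=u_i}\tau^{|u'|-1}p(u',y),&|u|=1,\ u_i\ne0,\\[3pt] \sum_{|u'|\ge2}(|u'|-1)\,\tau^{|u'|}p(u',y),&u=0.\end{cases}$$

A given $u'$ occurs in the middle line for $|u'|$ choices of $u$. For $l\ge2$ we have $l|\tau|^{l-1}\le2|\tau|$ and $(l-1)|\tau|^l\le\tau^2$. So by (D.3),

$$\|p-\tilde p\|\le(1+|\tau|)^2\int_{|u|\ge2}|p|\le4\Pi. \tag{D.5}$$

*Step 3: the upper tail of $\tilde p$.* This step is a stopping argument in the manner of Hoffmann-Jørgensen (1974). Fix $i\in S$. The definition of $g_i$ gives $\sum_{b\ne0}E|g_i(b,y)|\le\|p\|=2$. So $\alpha_i(b)\le2$ for every $b\ne0$, and some $b\ne0$ has $E|g_i(b,y)|\le2/(r-1)$. Centering the latter function gives

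$$E\Big|\sum_j\xi_{ij}\Big|\le\frac4{r-1}.$$

By Jensen's inequality, the same bound holds for the sum over any subset of the $j$. Since each $y_j$ is uniform on $r$ values, it follows that $|\xi_{ij}|\le4r/(r-1)\le5$ everywhere.

Fix $b\ne0$. The partial sums in (D.4) form a martingale that starts at $\alpha_i(b)\le2$. By Doob's inequality, it reaches 3 or more with probability at most $\frac13E\,g_i(b,y)_+$. When it first does so, its value is at most 8. The remaining sum is independent of the past, and its expected absolute value is at most $4/(r-1)$. Therefore

$$E\,(g_i(b,y)-8)_+\le\frac4{3(r-1)}\,E\,g_i(b,y)_+.$$

Off $Z$, the function $\tilde p$ equals $g_i(b,y)$ when the only nonzero entry of $u$ is $u_i=b$, and is zero otherwise. Summing over $i$ and $b\ne0$, and using (D.5),

$$\int_{Z^c}(\tilde p-8)_+\le\frac4{3(r-1)}\int_{Z^c}\tilde p_+\le\frac4{3(r-1)}\,(\Pi+4\Pi)\le\frac{7\Pi}{r-1}. \tag{D.6}$$

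*Step 4: an upper bound on $\Pi$.* On $\Xi\setminus Z$ use $p\le|p-\tilde p|+8+(\tilde p-8)_+$. Apply Lemma (3) to $p-\tilde p\in\mathcal P_k$, and then use (D.5) and (D.6):

$$\Pi\le4\sqrt\eta\,\Pi+8\eta+\frac{7\Pi}{r-1}.$$

By (D.1), $4\sqrt\eta+7/(r-1)<0.02$. So $\Pi\le9\eta$. Combined with (D.3), this gives $r\eta/6\le9.09\,\eta$. Hence $\eta=0$ and $\Pi=0$.

*Step 5: the extremal set.* Every term in (D.2) now vanishes. The first gives $\beta=1/r$, so $\theta=1-1/r$. The second gives $p(0,y)=0$ on $W$. The third, together with $\Pi=0$, gives $p(u,y)=0$ for $u\ne0$ and $y\notin W$. By (C.2), $p(0,y)=\kappa$ off $W$.

Thus $p(0,\cdot)$ takes exactly two values. By (D.5) it equals $\tilde p(0,\cdot)$, which by (D.4) is a sum of functions of single coordinates. If two of these functions were nonconstant, the sum would take at least three values. So $W$ is determined by one coordinate $j\notin S$. Since $\Pr(W)=1/r$, we have $W=\{y:y_j=b\}$ for a single $b$. Since $\eta=0$,

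$$\Xi=\{(u,y):u=0,\ y_j\ne b\},$$

which has the form (4.2). QED.
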